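# A SHORT CONVERGENCE ANALYSIS OF THE ADAPTIVE NONMONOTONE SPECTRAL RESIDUAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and Dai (2012) gave a convergence theorem for their adaptive nonmonotone spectral residual method when the merit function has a bounded level set. We prove it by a short, self-contained argument that needs only first derivatives. The stepsizes are bounded below by comparing trial steps with one another, and a single upper limit then finishes the proof. Like the original proof, ours uses a machine-precision convention for recognizing a new best function value, and it needs every line search to end. Two scalar examples show that the theorem is false if either condition is dropped. Two small safeguards make both conditions automatic.

**Key words:** *nonlinear equations, spectral residual method, nonmonotone line search, global convergence*

**Mathematics Subject Classification:** *65H10, 65K05, 90C30*

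## 1 Introduction

The aim of this paper is to simplify the convergence analysis of the adaptive nonmonotone spectral residual method (ANSRM) of Cheng and Dai [4] for the system

$$F(x)=0. \tag{1.1}$$

Here $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with Jacobian $J$. The merit function is $f(x)=\|F(x)\|^2$, in the Euclidean norm.

Spectral residual methods go back to La Cruz and Raydan [12], who used the stepsize of Barzilai and Borwein [1] along the directions $\pm F(x_k)$. La Cruz, Martínez and Raydan [11] obtained a derivative-free version, DF-SANE. Its line search compares a trial value with the largest recent function value, as in Grippo, Lampariello and Lucidi [9], and allows a summable excess, as in Li and Fukushima [13]. ANSRM uses instead the adaptive reference value $f_r$ of Dai and Zhang [7].

Theorem 3.1 of [4] assumes that $f$ is twice continuously differentiable and has a bounded level set. It says that, for any small $c>0$, ANSRM either reaches a point where $F=0$ or $F^TJF\le c\|F\|^2$, or gives $\liminf\|F(x_k)\|=0$. The proof refers to Dai [5] for a lower bound on the stepsizes. It then shows that the recent maxima at certain iterations are approximately nonincreasing, and extracts a subsequence with a fixed decrease.

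We know of no other proof of this theorem, but there are related analyses. For DF-SANE and an extension of it, Birgin and Martínez [2, Lemmas 3.1 and 3.2] use an induction over blocks of iterations, followed by the mean value theorem along nested subsequences. For gradient projection, Hager and Zhang [10] allow general reference values, and isolate the requirement that $f_r$ be at most the recent maximum infinitely often. We use the same property. Both analyses rely on a reference value that is at least $f(x_k)$, which can fail in ANSRM. More recently, Ding, Tran and Vicente [8] handled the recent maximum in direct search through a specially designed Lyapunov function.

Our proof rests on two observations. First, the function tested by the line search is decreasing near zero. Once a short forward trial has failed, no later trial can succeed, whatever the reference value is. Second, a reference value that is reset infinitely often has an upper limit no larger than that of $f(x_k)$. One can therefore pass to the upper limit directly in the acceptance test.

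Two conditions in [4] do not appear in the wording of its theorem. The result is announced there for "real computations", where a strict inequality is taken to hold with a fixed margin. The proof also asserts that every line search ends. We state both as hypotheses. The second does not follow from the other assumptions, and the theorem is false without either one.

Section 2 recalls the method and states the two conditions. Section 3 proves the theorem, and Section 4 gives the counterexamples. The last section compares the proof with earlier ones.

## 2 Adaptive Nonmonotone Spectral Residual Method

The parameters are $0<\alpha_{min}<\alpha_{max}$, $0<\tau_{min}<\tau_{max}<1$, $\gamma>0$, $\gamma_1,\gamma_2\ge1$, integers $P>M>L\ge1$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. The starting point is $x_1$. Write

$$f_k=f(x_k),\qquad f_{max}^k=\max\{f_j:\ \max(1,k-M+2)\le j\le k\}.$$

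Let $\sigma_k$ be the spectral stepsize, denoted by $\alpha_k^{(1)}$ in [4]. We describe both search directions by a signed step $t$, and put

$$\varphi_k(t)=f\big(x_k-t\sigma_kF(x_k)\big)+\gamma t^2f_k. \tag{2.1}$$

In this notation, and with denominators cleared, the algorithms of [4] read as follows.

**Algorithm 2.1** (Line search at iteration $k$)**.**

**Step 1.** If $l=L$, set $l:=0$ and

$$f_r:=\begin{cases}f_c,&\text{if } f_{max}^k-f_{min}>\gamma_1(f_c-f_{min});\\ f_{max}^k,&\text{otherwise.}\end{cases} \tag{2.2}$$

Next, set $f_r:=f_{max}^k$ if

$$p>P,\qquad f_{max}^k>f_k\qquad\text{and}\qquad f_r-f_k\ge\gamma_2(f_{max}^k-f_k). \tag{2.3}$$

**Step 2.** Try $t=1$ and then $t=-1$ in the test

$$\varphi_k(t)\le f_r+\eta_k. \tag{2.4}$$

As soon as one passes, call it $t_k$, set $p:=p+1$ and go to Step 4. If neither passes, set $p:=0$.

**Step 3.** Let $a_0=b_0=1$. For $i=1,2,\dots$, choose $a_i\in[\tau_{min}a_{i-1},\tau_{max}a_{i-1}]$ and $b_i\in[\tau_{min}b_{i-1},\tau_{max}b_{i-1}]$. Try $t=a_i$ and then $t=-b_i$ in the test

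$$\varphi_k(t)\le\min\{f_{max}^k,f_r\}+\eta_k. \tag{2.5}$$

As soon as one passes, call it $t_k$ and go to Step 4.

**Step 4.** Set $x_{k+1}=x_k-t_k\sigma_kF(x_k)$. If $f_{k+1}<f_{min}$, set $f_c=f_{min}:=f_{k+1}$ and $l:=0$. Otherwise set $f_c:=\max\{f_c,f_{k+1}\}$ and $l:=l+1$.

**Algorithm 2.2** (ANSRM)**.**

**Step 1.** Choose $x_1$ and $\sigma_1\in[\alpha_{min},\alpha_{max}]$. Set $k:=1$, $l=p:=0$ and $f_{min}=f_c=f_r:=f_1$.

**Step 2.** Stop if $F(x_k)=0$. Otherwise compute $x_{k+1}$ by Algorithm 2.1.

**Step 3.** With $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$, let $\sigma_{k+1}$ be the projection of $s_k^Ts_k/s_k^Ty_k$ onto $[\alpha_{min},\alpha_{max}]$ (any point of this interval if $s_k^Ty_k=0$). Set $k:=k+1$ and return to Step 2.

A positive stopping tolerance, which [4] allows, only truncates the run. The two conditions mentioned in the introduction are these.

**(A)** There is a constant $\theta\in(0,1)$ such that $f_{k+1}\le\theta f_{min}$ whenever Step 4 of Algorithm 2.1 lowers $f_{min}$.

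**(B)** Every line search of the run ends.

Condition (A) follows from the convention of [4] that $a<b$ means $a\le b-\epsilon$, for a fixed machine precision $\epsilon>0$. Indeed, $f_{min}\le f_1$ gives $f_{min}-\epsilon\le(1-\epsilon/f_1)f_{min}$. As in [4], no other effect of rounding is modelled. Condition (B) says only that the algorithm produces its next iterate, so it holds for every infinite run.

## 3 Convergence Analysis

The following is Theorem 3.1 of [4], with (A) and (B) made explicit and without second derivatives. Algorithm 2.2 never evaluates $J$, so we say that it *reaches* an iterate where [4] says that it terminates there.

**Theorem 3.1.** *Let $F$ be continuously differentiable, and let $\mathcal L=\{x:f(x)\le f(x_1)+\eta\}$ be bounded. Consider a run of Algorithm 2.2 that satisfies (A) and (B). For every $c>0$, either the run reaches an iterate $x_j$ with $F(x_j)=0$ or $F(x_j)^TJ(x_j)F(x_j)\le c\|F(x_j)\|^2$, or it is infinite and*

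$$\liminf_{k\to\infty}\|F(x_k)\|=0. \tag{3.1}$$

*Proof.* Suppose not. By (B) the run is infinite, and there is $\mu>0$ such that $f_k\ge\mu$ and $F(x_k)^TJ(x_k)F(x_k)\ge c\mu$ for all $k$.

*The iterates are bounded.* Call each assignment to $f_r$, including the initial one, a *reset*. A reset at iteration $j$ gives $f_r\le f_{max}^j$. Indeed, since $\gamma_1\ge1$ and $f_c\ge f_{min}$, rule (2.2) selects $f_c$ only if $f_c<f_{max}^j$. Let $j(k)\le k$ be the iteration of the latest reset. Then either acceptance test gives

$$f_{k+1}\le f_{max}^{j(k)}+\eta_k-\gamma t_k^2f_k. \tag{3.2}$$

In particular $f_{k+1}\le\max_{j\le k}f_j+\eta_k$, so all iterates lie in $\mathcal L$.

*The steps are bounded away from zero.* We have

$$\varphi_k'(0)=-2\sigma_kF(x_k)^TJ(x_k)F(x_k)\le-2\alpha_{min}c\mu.$$

The sequences $x_k$, $\sigma_kF(x_k)$ and $f_k$ are bounded, and $\nabla f$ is uniformly continuous on bounded sets. Hence there is an integer $N\ge1$ such that every $\varphi_k$ is decreasing on $I=[-\tau_{max}^N,\tau_{max}^N]$. The trial $a_N$ lies in $I$. All later trials lie in $I$ to its left and face the same test (2.5). If $a_N$ failed, they would all fail, contrary to (B). So the search ends at $a_N$ or earlier, and $|t_k|\ge\tau_{min}^N$.

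*Passing to the upper limit.* Since $f_{min}\ge\mu$, condition (A) lets $f_{min}$ be lowered only finitely often. From then on $l$ reaches $L$ every $L$ iterations, so $j(k)\to\infty$. Let $v=\limsup f_k$, which is finite. As $f_{max}^{j(k)}$ is a value $f_i$ with $i>j(k)-M$, its upper limit is at most $v$. Thus (3.2) gives

$$v\le v-\gamma\tau_{min}^{2N}\mu,$$

a contradiction. □

Both conditions can be built into the method. The idea of requiring a definite decrease before the counter $l$ is cleared is taken from [6, 10].

**Corollary 3.2.** *Fix $\theta\in(0,1)$ and change Algorithm 2.1 in two places:*

(i) *in Step 4, replace the test $f_{k+1}<f_{min}$ by $f_{k+1}\le\theta f_{min}$;*

(ii) *at the end of Step 1, set $f_r:=f_k$ if $f_r<f_k$.*

*If $F$ is continuously differentiable and $\mathcal L$ is bounded, then every run of the modified method in exact arithmetic satisfies the conclusion of Theorem 3.1.*

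*Proof.* Change (i) gives (A). After (ii), the right side of (2.5) is at least $f_k+\eta_k>\varphi_k(0)$, so continuity gives (B). The new assignment is a reset with $f_r\le f_{max}^k$, and $f_c\ge f_{min}$ still holds. The proof of Theorem 3.1 therefore applies unchanged. □

## 4 Counterexamples

This section shows that neither (A) nor (B) can be removed for the unmodified method. It is not used in Section 3.

In both examples $n=1$. Following [4], we take $L=3$, $M=8$, $P=40$, $\gamma_1=8/3$, $\gamma_2=5$, $\gamma=10^{-4}$, $\sigma_1=1$ and $\eta_k=|F(x_1)|/(1+k)^2$.

We prescribe $F$ at finitely many points, and on finitely many closed intervals where it is affine. The data are strictly increasing, so they extend to a $C^\infty$ function with $F'\ge c_0>0$ on $\mathbb R$. Then $f$ is smooth and has bounded level sets. For $c<c_0$, the first alternative of Theorem 3.1 can hold only at the root of $F$.

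**Example 4.1** (A line search that never ends)**.** Take $\alpha_{min}=10^{-10}$, $\alpha_{max}=10^{10}$, $x_1=1$ and

$$F(0)=-1.1,\qquad F(0.6)=-1.06,\qquad F(1)=1.$$

The first trial passes, because $\varphi_1(1)=1.2101<1+\frac14$. Thus $x_2=0$ and $\sigma_2=10/21$.

No reset occurs at $k=2$, so the right sides of (2.4) and (2.5) both equal $1+\frac19$. Every trial point is at most $11/21<0.6$. Hence every trial has

$$\varphi_2(t)>1.06^2=1.1236>1+\tfrac19,$$

and $x_3$ is never produced. Condition (A) holds, since $f_{min}$ is never lowered, but the conclusion of the theorem fails.

**Example 4.2** (Failure in exact arithmetic)**.** Take $\alpha_{min}=1$, $\alpha_{max}=2$, $x_1=15/2$ and $F(x_1)=8$. For $-\frac12\le e\le0$, let

$$F(e)=-3+\tfrac e4,\qquad F(3+e)=-2+\tfrac e4,\qquad F(7+e)=7+\tfrac e4.$$

We first compute the sequence obtained when $t_k=1$ for all $k$. It has $(x_2,\sigma_2)=(-\frac12,1)$. For $-\frac12\le e<0$, the pair $(x_k,\sigma_k)$ moves by the rules

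$$(e,1)\mapsto(3+\tfrac{3e}4,\,2),\qquad(3+e,2)\mapsto(7+\tfrac e2,\,1),\qquad(7+e,1)\mapsto(\tfrac{3e}4,\,1),$$

because the corresponding quotients $s_k/y_k$ are

$$\frac{3-e/4}{1-e/16}>2,\qquad\frac{4-e/2}{9-e/8}<1,\qquad\frac{7+e/4}{10+e/16}<1.$$

So the iterates approach the cycle $0,3,7$ from the left. Near $0$, the values $f_k$ lie in $(9,10)$. Near $3$, they lie in $(4,5)$ and decrease strictly to $4$. Near $7$, they lie in $(47,49)$ and increase.

By induction, ANSRM follows this sequence and keeps $f_r=64$:

- The trial $t=1$ always passes, since $49+64\gamma<64$.
- The value $f_{min}$ is lowered at $x_2$ and at $x_3,x_6,x_9,\dots$. Hence $l\le2$, and (2.2) is never applied.
- Condition (2.3) never holds. When $p>40$, the value $f_1$ no longer enters $f_{max}^k$. If $x_k$ is near $7$, then $f_{max}^k=f_k$. Otherwise $\gamma_2(f_{max}^k-f_k)>5\cdot37>f_r-f_k$.

Thus (B) holds, but $\liminf|F(x_k)|=2$.

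A cycle of the Barzilai–Borwein method without a line search, on a strongly convex function, was given by Burdakov, Dai and Huang [3]. In Example 4.2 the cycle is approached but never reached. This keeps producing new best values, which prevents the reset (2.2).

## 5 Conclusions and Discussion

We have proved the theorem of Cheng and Dai for continuously differentiable $F$ with a bounded level set, under the two conditions on which the original proof also depends. Read literally without them, the statement is false. With the safeguards of Corollary 3.2, neither has to be assumed.

The proof is simpler in both of its main parts.

For the stepsize bound, the usual argument compares a rejected trial with $f(x_k)$, as in [2, Lemma 3.2]. That requires a lower bound on the reference value. Comparing a rejected trial with the later ones requires only the sign of $\varphi_k'$, and neither $f_r$ nor $\eta_k$ plays any role.

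For the nonmonotone part, one upper limit replaces the chain of estimates (3.5)–(3.11) in [4]. It also avoids the block induction used for DF-SANE in [2, Lemma 3.1]. No auxiliary sequence has to be shown to decrease, and no subsequence is extracted.

The argument gives no convergence rate. The only facts it uses about the reference value are that resets occur infinitely often and that each gives $f_r\le f_{max}^k$. It therefore applies to any other updating rule with these two properties.
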